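\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{{\mathsf{H}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bI}{\bm{I}}
\newcommand{\cR}{\mathcal{R}_s}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\title{Learning Two-Stage IRS Beamformers without Block Fading: Channel Interpolation Sets the Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model-free ZoSGA algorithm tunes a passive Intelligent Reflecting Surface (IRS) by measuring the effective channel under three configurations while the fading stays frozen. We ask what can be learned if the fading never freezes and only one channel estimate is taken per slot. The answer depends on the Doppler spectrum $s$ through $\varphi(u)=\int u/(s(\lambda)+u)\,d\lambda$. Our algorithm replaces the missing probes by the utility of a channel interpolated from other slots. With $S$ IRS parameters and a strongly concave objective, its regret over $T$ slots is of order $S\min_v\{Tv+\int_v^1 du/(u\varphi(u))\}$. We prove a matching lower bound for two-timescale policies, for every spectrum of bounded variation, already for the rate of one Rayleigh-faded user. Over all causal policies, the minimax regret is $\Theta(\sqrt T)$ if and only if $1/s$ is integrable, which is Kolmogorov's condition for imperfect interpolation. It is $\Theta(T^{1/(1+\beta)})$ if $s$ has a zero of order $\beta>1$, and $\Theta(\log T)$ if the fading is band-limited. In the last case, and without any concavity, the algorithm finds an $\epsilon$-stationary point in $\widetilde{\mathcal O}(S\epsilon^{-4})$ slots, as fast as two-point gradient ascent and with no extra channel estimates.
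\end{abstract}

\section{Introduction}
A passive Intelligent Reflecting Surface (IRS) has no receiver of its own, and the link that controls it is slow. This suggests a design in two stages. The surface is tuned for long-term performance, and the Access Point (AP) adapts its precoders to each effective channel. Hashmi, Pougkakiotis and Kalogerias \cite{zosga} showed how to learn such a design without a channel model. Their algorithm, ZoSGA, estimates the effective channel at a nominal configuration and at two nearby ones, and combines the difference with the known utility.

All three estimates must see exactly the same fading, since the difference is divided by a small perturbation size ($10^{-12}$ in the experiments of \cite{zosga}). A mobile channel changes from each estimate to the next, at a pace described by its Doppler spectrum. We therefore ask: \emph{for which Doppler spectra are the extra probes unnecessary, and how fast can the surface be learned without them?}

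\textit{\textbf{Prior Art on Learning with One Probe:}} The extensions of ZoSGA to inexact precoding \cite{izosga,inexact} keep its probing scheme. Dither-based and bandit methods for IRS control \cite{wang,lai} use a scalar measurement of performance. For scalar feedback with independent noise, one evaluation per sample gives regret of order $S\sqrt T$ on smooth strongly concave problems, and this is optimal \cite{shamir,apt}. The corresponding guarantee for $\epsilon$-stationarity is $\mathcal O(S^2\epsilon^{-6})$ \cite{acpt}, against $\mathcal O(S\epsilon^{-4})$ with two evaluations per sample \cite{gl}. Prokhorov \emph{et al.} \cite{markov} give upper and lower bounds for Markovian noise in terms of its mixing time. Band-limited fading has no finite mixing time, because its past determines its future.

The closest algorithmic ideas are residual feedback \cite{residual} and high-pass filtering \cite{ctl}, which subtract earlier function values from the current one. They are related to the classical lock-in remedy for \emph{additive} noise, which is to dither at a frequency where the noise is weak. Fading differs from additive noise in two ways. It passes through a nonlinear utility, which generally fills the gaps in its spectrum. It also multiplies the dither, which spreads the useful signal in frequency. We show that, as a result, a zero of the spectrum need not improve the regret at all.

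\textit{\textbf{Contributions:}} We use the distinctive feature of the model in \cite{zosga}: the channel itself is observed and the utility is known. We filter the \emph{channels}, and then evaluate the utility of the filtered channel in software. The error of the resulting gradient estimate is governed by Kolmogorov's interpolation formula \cite{kolm} (Section~\ref{sec:prelim}). This gives bounds on stationarity and regret that need neither mixing nor the weak concavity condition of \cite{zosga} (Section~\ref{sec:alg}). For band-limited fading they improve the one-probe rates from $S^2\epsilon^{-6}$ to $S\epsilon^{-4}\log(1/\epsilon)/\Pi$, and from $S\sqrt T$ to $S(\log T)/\Pi$. Here $\Pi$ is the fraction of frequencies free of fading, which Lapidoth \cite{lapidoth} identified as the pre-log of noncoherent capacity.

Section~\ref{sec:case} proves two converses in the standard cascaded channel model. The first matches the regret bound in $S$, $T$ and the spectrum, for policies with a slow control link. The second matches its order in $T$ for all causal policies, including those that predict the fading, on a large class of spectra. It hides the optimum in a time-reversed copy of the fading. Section~\ref{sec:ex} evaluates the bounds.

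\paragraph*{Notation} Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Frequencies range over $\mathbb R/\mathbb Z$, and $j=\sqrt{-1}$. Unless stated otherwise, $C,c>0$ depend only on the constants $L,p$ defined below, and may change from line to line.

\section{Problem Formulation and Preliminary Results}\label{sec:prelim}
\subsection{Problem Formulation}
Let $\Theta\subset\mathbb R^S$, $S\ge2$, be convex and compact with diameter $\Delta_\Theta$, and let $\Theta^+$ be its closed $\mu_0$-neighbourhood, for some $\mu_0>0$. For a utility $F$ and an effective channel $\bm h$, put $V(\bm h)\triangleq\max_{\bm W\in\mathcal W}F(\bm W,\bm h)$. The two-stage problem of \cite{zosga} is
\begin{equation}\tag{2SP}\label{eq:2sp}
\boxed{\max_{\bt\in\Theta}\ f(\bt)\triangleq\E\{V(\bm H(\bt,\omega))\}.}
\end{equation}
We let the state be a stationary sequence $(\omega_t)$. In slot $t$ the learner sets the surface to $\bm\vartheta_t\in\Theta^+$ and observes only
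\[
\bm y_t=\bm H(\bm\vartheta_t,\omega_t).
\]
A policy is \emph{causal} if $\bm\vartheta_t$ is a function of $\bm y_1,\dots,\bm y_{t-1}$ and of a random seed independent of the fading. It is \emph{two-timescale} if, in addition, for each seed the sequence $(\bm\vartheta_1,\dots,\bm\vartheta_t)$ takes at most $e^{b_t}$ values, where $b_t=o(\sqrt t)$. Such a surface may run any preprogrammed dither, but receives $o(\sqrt t)$ control bits in $t$ slots. For a solution $\bt^*$ of \eqref{eq:2sp}, the \emph{regret} is
\[
\mathrm{Reg}_T\triangleq\sum_{t=1}^T\E\{f(\bt^*)-f(\bm\vartheta_t)\}.
\]

\subsection{Assumptions}
Fix $p\ge1$. A \emph{Doppler spectrum} is a function $s$ with $0\le s\le p$, $\int s=1$, and total variation at most $p$. A stationary sequence has spectral density $s$ if $n$ consecutive terms have covariance
\[
[\bS_n]_{t\tau}\triangleq\int e^{2\pi j\lambda(t-\tau)}s(\lambda)\,d\lambda .
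\]
Note that $\bm 0\prec\bS_n\preceq p\bI$.

\begin{assumption}\label{as:1}
For some $L\ge1$:
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*]
\item $V$ is $L$-Lipschitz, and the learner can evaluate it.
\item $(\omega_t)$ is a stationary Gaussian sequence of real vectors, $\omega_t\sim\mathcal N(\bm0,\bI)$, and $\mathrm{Cov}(\omega_1,\dots,\omega_n)\preceq L\bI$ for all $n$.
\item $\bm H(\bt,\omega)=\bm A(\bt)\bm z(\omega)$, where $\bm A$ is continuously differentiable and $\|\bm A\|\le1$ on $\Theta^+$. The vector $\bm z_t\triangleq\bm z(\omega_t)$ has $\|\E\bm z_t\|\le L$, and its coordinates have spectral densities whose sum is at most $L^2s$.
\item $\|\partial_{\bt}\bm H(\bt,\omega)\|_F\le\mathcal L(\omega)$ on $\Theta^+$, with $\E e^{\mathcal L/L}\le2$.
\item $\nabla f$ is $L$-Lipschitz on $\Theta^+$.
\end{enumerate}
\end{assumption}
\begin{assumption}[for regret bounds only]\label{as:2}
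The function $f$ is $(1/L)$-strongly concave on $\Theta^+$, and $\nabla f(\bt^*)=\bm0$.
\end{assumption}
\begin{remark}
The vector $\bm z$ lists the direct and cascaded links, and $\bm A$ describes the surfaces, including any varactor law. The learner knows neither, nor the dimension of $\bm z$. It knows $L$ and the envelope $s$. For band-limited fading a flat envelope suffices. Section~\ref{sec:case} verifies Assumption~\ref{as:1} for the multiuser sumrate.
\end{remark}

\subsection{Technical Results}
Define
\begin{equation}\label{eq:phi}
\varphi(u)\triangleq\int\frac{u}{s(\lambda)+u}\,d\lambda,\qquad
\Phi(v)\triangleq\int_v^1\frac{du}{u\varphi(u)},
\end{equation}
\begin{equation}\label{eq:R}
\cR(T)\triangleq\min_{0<v\le1}\{Tv+\Phi(v)\}.
\end{equation}
By Kolmogorov's formula \cite{kolm}, $u/\varphi(u)$ is the error in interpolating one sample of a sequence with spectrum $s+u$ from all its other samples. As $u\downarrow0$,
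\[
\varphi(u)\to\Pi\triangleq|\{s=0\}|,\qquad
\frac{u}{\varphi(u)}\to\kappa\triangleq\Big(\int\frac1s\Big)^{-1}.
\]
The function $\varphi$ is nondecreasing, $\varphi(u)/u$ is nonincreasing, and $u/(1+u)\le\varphi(u)\le1$ by Jensen's inequality. For $T\ge2$, the minimizer $v_T$ in \eqref{eq:R} therefore satisfies
\begin{equation}\label{eq:vT}
Tv_T\varphi(v_T)=1,\qquad v_T\le\sqrt{2/T},
\end{equation}
and $Tv_T\ge1$ is nondecreasing in $T$. Also $\cR(T)\ge\ln T$.

\begin{lemma}\label{lem:toep}
\textnormal{(i)} For all $n$ and $u>0$, each diagonal entry of $(\bS_n+u\bI)^{-1}$ is at most $\varphi(u)/u$.

\textnormal{(ii)} Let $0<u\le1$, and set
\begin{equation}\label{eq:Q}
n=n(u)\triangleq\Big\lceil\frac{6p}{u\varphi(u)}\Big\rceil,\quad
\bQ\triangleq(\bS_n+\bm1\bm1^\top+u\bI)^{-1}.
\end{equation}
Then $u\tr\bQ\ge n\varphi(u)/4\ge1/u$, and the weights $a_t\triangleq Q_{tt}/\tr\bQ$ satisfy $0<a_t\le4/n$.
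\end{lemma}
\begin{proof}
See Appendix~\ref{app:toep}.
\end{proof}

\subsection{Gradient Approximation by Channel Interpolation}
Fix a nominal point $\bt\in\Theta$ and a level $u\le1$ such that $\mu\triangleq\sqrt{Su}\le\mu_0$. Take a window of $n=n(u)$ consecutive slots, labelled $1,\dots,n$. In slot $t$, play $\bt+\mu\bm U_t$, where the $\bm U_t$ are independent and uniform on the unit sphere. When the window ends, compute
\begin{equation}\label{eq:D}
\begin{split}
\widehat{\bm y}_t&\triangleq-\frac1{Q_{tt}}\sum_{\tau\ne t}Q_{t\tau}\bm y_\tau,\\
\bm D&\triangleq\frac S\mu\sum_{t=1}^na_t\big(V(\bm y_t)-V(\widehat{\bm y}_t)\big)\bm U_t .
\end{split}
\end{equation}
The vector $\widehat{\bm y}_t$ interpolates the channel in slot $t$ from the rest of the window, treating the dither as white noise of power $u$.

An iterate computed from past observations is correlated with future fading. We therefore allow $\bt$ to depend \emph{arbitrarily} on the whole sequence $(\omega_t)$. We require only that the dithers of the current window be independent of $(\bt,(\omega_t))$. Let
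\[
\bm g(\bt,\omega)\triangleq\frac S\mu\,\E_{\bm U}\{V(\bm H(\bt+\mu\bm U,\omega))\bm U\},
\]
and let $\bar{\bm g}(\bt)$ be its mean over $\omega$ at fixed $\bt$. By the divergence theorem, as in \cite{fkm}, $\bm g$ is the average gradient of $V(\bm H(\cdot,\omega))$ over the ball of radius $\mu$ about $\bt$. Hence
\begin{equation}\label{eq:bias}
\|\bm g(\bt,\omega)\|\le L\mathcal L(\omega),\qquad
\|\bar{\bm g}(\bt)-\nabla f(\bt)\|\le L\mu .
\end{equation}

\begin{lemma}\label{lem:dither}
Under Assumption~\ref{as:1},
\[
\E\Big\|\bm D-\sum_ta_t\bm g(\bt,\omega_t)\Big\|^2\le CSu .
\]
\end{lemma}
\begin{proof}
Let $\E'$ denote expectation over the dithers alone. Since $\widehat{\bm y}_t$ does not involve $\bm U_t$, we have $\E'\bm D=\sum_ta_t\bm g(\bt,\omega_t)$.

Put $\bar{\bm A}=\E'\bm A(\bt+\mu\bm U_1)$, so that $\|\bar{\bm A}\|\le1$, and write $\bm y_t=\bar{\bm A}\bm z_t+\bm e_t$. Under $\E'$ the $\bm e_t$ are independent and centered. The Poincar\'e inequality on the sphere gives
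\[
\sigma_t^2\triangleq\E'\|\bm e_t\|^2\le\frac{\mu^2\mathcal L(\omega_t)^2}{S-1}\le2u\mathcal L(\omega_t)^2 .
\]
Define
\begin{align*}
X_t&=Q_{tt}\big(V(\bm y_t)-V(\bar{\bm A}\bm z_t)\big),\\
Y_t&=Q_{tt}\big(V(\widehat{\bm y}_t)-V(\bar{\bm A}\bm z_t)\big).
\end{align*}
Then
\[
\frac{\mu\tr\bQ}{S}(\bm D-\E'\bm D)=\sum_t(X_t\bm U_t-\E'X_t\bm U_t)-\sum_tY_t\bm U_t .
\]
The first sum has independent centered terms, so its second moment is at most $L^2\sum_tQ_{tt}^2\sigma_t^2$.

For the second sum, write $(\bQ\bm z)_t=\sum_\tau Q_{t\tau}\bm z_\tau$. From
\[
Q_{tt}(\widehat{\bm y}_t-\bar{\bm A}\bm z_t)=-\bar{\bm A}(\bQ\bm z)_t-\sum_{\tau\ne t}Q_{t\tau}\bm e_\tau
\]
we get $\E'Y_t^2\le L^2\big(\|(\bQ\bm z)_t\|^2+\sum_{\tau}|Q_{t\tau}|^2\sigma_\tau^2\big)$.

For $\tau\ne t$, let $Y_t^\tau$ be $Y_t$ with $\bm e_\tau$ replaced by zero. Each of the products $Y_t^\tau Y_\tau$, $Y_tY_\tau^t$ and $Y_t^\tau Y_\tau^t$ is free of $\bm U_t$ or of $\bm U_\tau$, so it is orthogonal to $\langle\bm U_t,\bm U_\tau\rangle$. Since $|Y_t-Y_t^\tau|\le L|Q_{t\tau}|\|\bm e_\tau\|$,
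\begin{align*}
\E'\{Y_tY_\tau\langle\bm U_t,\bm U_\tau\rangle\}
&=\E'\{(Y_t-Y_t^\tau)(Y_\tau-Y_\tau^t)\langle\bm U_t,\bm U_\tau\rangle\}\\
&\le L^2|Q_{t\tau}|^2\sigma_t\sigma_\tau .
\end{align*}
Now take full expectations. By \textbf{(A4)}, $\E\sigma_t\sigma_\tau\le Cu$ for all $t,\tau$. By \textbf{(A3)}, $\sum_t\E\|(\bQ\bm z)_t\|^2\le L^2\tr(\bQ(\bS_n+\bm1\bm1^\top)\bQ)$. Both sums thus have second moment at most
\[
C\tr\big(\bQ(\bS_n+\bm1\bm1^\top+u\bI)\bQ\big)=C\tr\bQ .
\]
It follows that $\E\|\bm D-\E'\bm D\|^2\le CS/(u\tr\bQ)$, and Lemma~\ref{lem:toep} completes the proof.
\end{proof}

It remains to control the time average over the fading. In place of mixing, we use the short description length of $\bt$, an idea from adaptive data analysis \cite{dwork}.

\begin{theorem}\label{thm:grad}
Let Assumption~\ref{as:1} hold. Suppose $\bt$ takes values in a fixed finite set $\mathcal P\subset\Theta$. Let $\ell:\mathcal P\to[0,\infty)$ satisfy $\sum_{\mathcal P}e^{-\ell}\le1$ and $u(S+\max\ell)\le1$. Then
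\[
\E\|\bm D-\nabla f(\bt)\|^2\le Cu\big(S+\E\ell(\bt)\big).
\]
\end{theorem}
\begin{proof}
We use the Gaussian H\"older inequality \cite[Theorem~1]{cdp}. If jointly Gaussian standard vectors $\omega_1,\dots,\omega_n$ have joint covariance at most $L\bI$, then all measurable $G_t\ge0$ satisfy
\[
\E\prod_tG_t(\omega_t)\le\prod_t\big(\E\, G_t(\omega_t)^L\big)^{1/L}.
\]
For fixed $\bt'\in\mathcal P$, let $\bm Z(\bt')=\sum_ta_t\bm g(\bt',\omega_t)-\bar{\bm g}(\bt')$. For a unit vector $\bm e$, the variable $X=\langle\bm e,\bm g(\bt',\omega)-\bar{\bm g}(\bt')\rangle$ is centered and subexponential, by \eqref{eq:bias} and \textbf{(A4)}. So $\E e^{rX}\le e^{Cr^2}$ for $|r|\le c$. Since $a_t\le4/n$, the inequality above gives $\E e^{r\langle\bm e,\bm Z(\bt')\rangle}\le e^{Cr^2/n}$ for $|r|\le cn$. Therefore
\[
\mathbb P\big\{\langle\bm e,\bm Z(\bt')\rangle>C(\sqrt{x/n}+x/n)\big\}\le e^{-x},\quad x\ge0 .
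\]
Put $x(\bt')=2S+\ell(\bt')+y$. Take a union bound over $\mathcal P$ and over a $1/2$-net of the sphere with at most $5^S$ points. With probability at least $1-e^{-y}$,
\[
\|\bm Z(\bt')\|^2\le C\big(x(\bt')/n+x(\bt')^2/n^2\big)\quad\text{for all }\bt'\in\mathcal P .
\]
The least $y\ge0$ for which this holds has second moment at most $2$. Evaluating at $\bt'=\bt$, and using $1/n\le u$ and $u(S+\max\ell)\le1$, gives $\E\|\bm Z(\bt)\|^2\le Cu(S+\E\ell(\bt))$. Combine this with \eqref{eq:bias} and Lemma~\ref{lem:dither}.
\end{proof}

\section{Algorithm and Convergence Analysis}\label{sec:alg}
\subsection{An Interpolated Stochastic Gradient Ascent}
The algorithm makes one projected step per window and rounds the result. An \emph{$r$-net} is a maximal $r$-separated subset of $\Theta$. It comes within $r$ of every point of $\Theta$, and it has at most $(1+2R/r)^S$ points in any ball of radius $R$.

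\renewcommand{\thealgorithm}{InSGA}
\begin{algorithm}[h]
\caption{Interpolated Stochastic Gradient Ascent}
\begin{algorithmic}
\State \textbf{Input:} step $\alpha$, radii $\mu_k$, $r_k$-nets $\mathcal P_k$, and $\bt_1\in\mathcal P_1$.
\For{$k=1,2,\dots$}
\State Set $u_k=\mu_k^2/S$.
\State Play $\bt_k+\mu_k\bm U_t$ for $n(u_k)$ slots, with fresh dithers.
\State Compute $\bm D_k$ from \eqref{eq:D}.
\State Let $\bt_k^+=\proj_\Theta(\bt_k+\alpha\bm D_k)$.
\State Let $\bt_{k+1}$ be a point of $\mathcal P_{k+1}$ nearest to $\bt_k^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each slot needs one channel estimate, the one used for precoding, and one extra second-stage solve, for $V(\widehat{\bm y}_t)$.

\subsection{Convergence Analysis}
We first use the stationarity measure of \cite{zosga,dd}. For $\alpha=1/(2L)$, consider the Moreau envelope
\[
\psi(\bt)\triangleq\min_{\bt'\in\Theta}\{-f(\bt')+\|\bt'-\bt\|^2/(2\alpha)\}.
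\]
Its gradient is $(\bt-\hat\bt)/\alpha$, where $\hat\bt$ is the minimizer. Let $\Delta_f\ge1$ bound $\max_\Theta f-\min_\Theta f$.

\begin{theorem}\label{thm:stat}
Let Assumption~\ref{as:1} hold, let $0<\epsilon\le\min\{1,\mu_0\}$, and put $\Lambda=\ln((2+\Delta_\Theta)/\epsilon)$. For suitable $c,C$, run InSGA for $N=\lceil C\Delta_f\epsilon^{-2}\rceil$ windows, with $\alpha=1/(2L)$ and $r_k=\mu_k^2=c\epsilon^2/\Lambda$. For an independent uniform index $k^*\le N$, we have $\E\|\nabla\psi(\bt_{k^*})\|^2\le\epsilon^2$. The number of slots is at most
\[
\frac{C\Delta_f\,S\Lambda}{\epsilon^4\,\varphi\big(\epsilon^2/(S\Lambda)\big)} .
\]
\end{theorem}
\begin{proof}
Write $\mu=\mu_k$, $\bm d_k=\bt_k^+-\bt_k$ and $E_k=\|\bm D_k-\nabla f(\bt_k)\|$. Let $\delta^2=\mu^2(1+\ln(1+2\Delta_\Theta/\mu^2))$. Choosing $c$ small makes $\delta/\epsilon$ smaller than any given constant. Theorem~\ref{thm:grad}, with $\ell\equiv\ln|\mathcal P_k|$, gives $\E E_k^2\le C\delta^2$.

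The projection satisfies $\langle\bm D_k,\bm d_k\rangle\ge2L\|\bm d_k\|^2$, and $f$ is $L^2$-Lipschitz. With \textbf{(A5)}, these give
\[
f(\bt_{k+1})\ge f(\bt_k)+L\|\bm d_k\|^2-E_k^2/(2L)-L^2\mu^2 .
\]
Since $\hat\bt_k=\proj_\Theta(\bt_k+\alpha\nabla f(\hat\bt_k))$, we also have $\|\hat\bt_k-\bt_k^+\|\le\frac12\|\hat\bt_k-\bt_k\|+\alpha E_k$. Hence $\|\nabla\psi(\bt_k)\|\le4L\|\bm d_k\|+2E_k$. Summing over $k$,
\[
\E\|\nabla\psi(\bt_{k^*})\|^2\le C(\Delta_f/N+\delta^2)\le\epsilon^2 .
\]
The number of slots is $Nn(\mu^2/S)$, and $\varphi(cu)\ge c\varphi(u)$ for $c\le1$.
\end{proof}

\begin{remark}
If $\Pi>0$, the bound is $\mathcal O(S\epsilon^{-4}\log(1/\epsilon)/\Pi)$. For comparison, \cite[Theorem~7]{zosga} yields $\mathcal O(S^2\epsilon^{-4})$ independent blocks of three estimates each. (A factor $\sqrt S$ is announced there, but the variance constant in that theorem is proportional to $S^2+2S$.)
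\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Run InSGA with $\alpha=L^{-3}$ and $r_k=\mu_k=\min\{1,\mu_0\}(1-\varrho)^{k-1}$, where $\varrho=1/(4L^4)$. This is a two-timescale policy with $b_t=\mathcal O(\log^2t)$, and
\[
\mathrm{Reg}_T\le CS\,\cR(T)+C',
\]
where $C'$ depends only on $L,p,S,\mu_0,\Delta_\Theta$.
\end{theorem}
\begin{proof}
Since $n(u_k)\ge1/u_k$, only $\mathcal O(\log t)$ windows begin by slot $t$. Each has $\ln|\mathcal P_k|=\mathcal O(\log t)$, which bounds $b_t$.

On $\mathcal P_k$, define $i(\bt)=1+\lfloor\|\bt-\bt^*\|/\mu_k\rfloor$ and $\ell(\bt)=2S\ln(1+2i(\bt))$. Then $\sum e^{-\ell}\le\sum_{i\ge1}(1+2i)^{-S}\le1$, and $u_k(S+\max\ell)\le1$ for all large $k$. Put $x_k=(\E\|\bt_k-\bt^*\|^2)^{1/2}/\mu_k$. Since $\E\ell(\bt_k)\le4S(1+x_k)$, Theorem~\ref{thm:grad} gives
\[
\E\|\bm D_k-\nabla f(\bt_k)\|^2\le C\mu_k^2(1+x_k).
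\]
Strong concavity and \textbf{(A5)} give
\begin{align*}
\|\bt+\alpha\nabla f(\bt)-\bt^*\|&\le\sqrt{1-L^{-4}}\,\|\bt-\bt^*\|\\
&\le(1-2\varrho)\|\bt-\bt^*\| .
\end{align*}
Rounding adds at most $\mu_{k+1}$. By Minkowski's and Young's inequalities, for large $k$,
\[
x_{k+1}\le(1-\varrho)x_k+C\sqrt{1+x_k}\le(1-\varrho/2)x_k+C .
\]
Thus $x_k\le C$ for $k\ge k_1$, where $k_1\ge2$ depends only on $L,p,\mu_0,\Delta_\Theta$. The earlier windows contribute $C'$.

For $k\ge k_1$, each slot of window $k$ has expected regret at most $C\mu_k^2=CSu_k$, because $\nabla f(\bt^*)=\bm0$. Fix $v\in(0,1]$. The windows with $u_k\le v$ contribute at most $CSTv$ in total. A window with $u_k>v$ contributes at most
\[
CSu_kn(u_k)\le\frac{CS}{\varphi(u_k)}\le CS\int_{u_k}^{u_{k-1}}\frac{du}{u\varphi(u)},
\]
since $\varphi\le(1-\varrho)^{-2}\varphi(u_k)$ on this interval. These terms sum to at most $CS\Phi(v)$. Minimize over $v$.
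\end{proof}

\section{Case Study: Sumrate Maximization}\label{sec:case}
\textit{Assumption Compatibility:} In the MISO downlink of \cite{zosga}, the rate of user $k$ is
\[
\log(\sigma_k^2+\|\bm W^\He\bm h_k\|^2)-\log(\sigma_k^2+\|\bm W_{-k}^\He\bm h_k\|^2),
\]
where $\bm W$ is the precoding matrix and $\bm W_{-k}$ omits its $k$th column. This is globally Lipschitz in $\bm h_k$, uniformly under the power constraint, so \textbf{(A1)} holds with the oracle of \cite{zosga}.

In the Rician model of \cite[Section~V-A]{zosga}, let the independent Gaussian entries evolve as independent stationary processes with bounded spectral densities. This gives \textbf{(A2)}. The links are polynomials of degree at most two in $\omega$, and their spectral densities are bounded. This gives \textbf{(A3)} and \textbf{(A4)} for any smooth tuning law. The direct links contain an independent nondegenerate Gaussian vector. Averaging $V$ over it produces a function with bounded first and second derivatives, which gives \textbf{(A5)} even where $V$ has kinks. The constant $L$ depends on the network. If the maximum Doppler shifts of the two hops sum to at most $\nu<1/2$ cycles per slot, and those of the direct links are at most $\nu$, we can take $s$ flat on $[-\nu,\nu]$. Then $\Pi=1-2\nu$.

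\subsection{A Family of Rayleigh Networks}
For the lower bounds, one antenna and one user suffice, so $V(h)=\ln(1+|h|^2)$. Let the $S$ phases of the surface be $\bm x=\sqrt S\,\bt$. Take $\Theta=S^{-1/2}[-\frac14,\frac14]^S$ and $\mu_0=S^{-1/2}/4$, so every playable phase lies in $[-\frac12,\frac12]$. The channel is
\begin{equation}\label{eq:net}
h(\bm x,t)=\xi_t+\eta_t+\frac1S\sum_{i=1}^Se^{jx_i}(c_{i,t}+\zeta_{i,t}),
\end{equation}
where $\xi,\eta,\zeta_1,\dots,\zeta_S$ are independent circular Gaussian sequences with spectral density $s$. For now, let $c_{i,t}=e^{-jx_i^*}\eta_t$ with $\bm x^*\in[-\frac14,\frac14]^S$.

These networks satisfy both assumptions once $L\ge L_0(p)$, for all $S$. Condition \textbf{(A2)} holds because $s\le p$. For \textbf{(A3)}, take
\begin{align*}
\bm A&=2^{-1/2}\big(1,(e^{jx_i}/\sqrt S)_i\big),\\
\bm z&=\sqrt2\big(\xi+\eta,((c_i+\zeta_i)/\sqrt S)_i\big)^\top .
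\end{align*}
For \textbf{(A4)}, $\mathcal L^2=S^{-1}\sum_i|c_i+\zeta_i|^2$ has $\E e^{\mathcal L^2/4}\le2$ by convexity.

Next, $f=\Psi(J)$, where $\Psi(y)=\int_0^\infty\ln(1+yr)e^{-r}dr$. With $\bm\delta=\bm x-\bm x^*$, the channel variance is
\[
J=2+\frac1S+\frac2S\sum_i\cos\delta_i+\frac1{S^2}\sum_{i,l}\cos(\delta_i-\delta_l).
\]
Since $|\delta_i|\le3/4$, all these cosines are positive. Hence $-4\bI\preceq\nabla_{\bt}^2J\preceq-\bI$ and $\|\nabla_{\bt}J\|\le3$, and the gradient vanishes at $\bm x^*$. On the range of $J$, we have $c\le\Psi'\le1$ and $-2\le\Psi''\le0$. This proves \textbf{(A5)} and Assumption~\ref{as:2}. It also shows that the regret of one slot is at least $c\|\bm\delta\|^2/S$.

Conditionally on $\eta$ and the $c_i$, the remaining noise in \eqref{eq:net} is Gaussian. For a design $\bm x_1,\dots,\bm x_t$, its covariance is
\[
\bm\Gamma=\bS_t+S^{-2}\sum_i\bm E_i\bS_t\bm E_i^\He,\quad
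\bm E_i=\mathrm{diag}(e^{j\delta_{\tau,i}})_{\tau\le t}.
\]
This does not depend on $\bm x^*$, since constant phases cancel. For $i\le S'\triangleq\lfloor S/2\rfloor$, put $\bm B_i=(\bm E_{2i-1}-\bm E_{2i})/(\sqrt2S)$. The parallelogram identity gives
\begin{equation}\label{eq:K}
\bm\Gamma\succeq\bS_t+\bK,\qquad\bK\triangleq\sum_{i\le S'}\bm B_i\bS_t\bm B_i^\He .
\end{equation}
Moreover, $\bK$ is dominated by the diagonal matrix $p\sum_i\bm B_i\bm B_i^\He$. Lemma~\ref{lem:toep}(i) thus gives, for every $u>0$,
\begin{equation}\label{eq:trK}
\tr\big(\bK(\bS_t+u\bI)^{-1}\big)\le\frac{p\varphi(u)}{u}\sum_{\tau\le t}\frac{\|\bm\delta_\tau\|^2}{S^2}.
\end{equation}

\begin{lemma}\label{lem:lik}
Let $\mathcal G$ consist of the seed and of further variables, all independent of $(\xi,\zeta)$. Suppose the law of $\mathcal G$ does not depend on a real parameter $\gamma$, and that $\eta$ and the $c_i$ are functions of $(\mathcal G,\gamma)$, smooth in $\gamma$. Let $\bm m_\gamma\in\mathbb C^t$ be \eqref{eq:net} along the realized design, with $\xi$ and $\zeta$ removed. For any causal policy, the laws $\mathbb P_\gamma$ of $(\mathcal G,y_1,\dots,y_t)$ have Fisher information and relative entropy
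\begin{align*}
I(\gamma)&=2\E_\gamma\{(\partial_\gamma\bm m_\gamma)^\He\bm\Gamma^{-1}\partial_\gamma\bm m_\gamma\},\\
\mathrm{KL}(\mathbb P_0\|\mathbb P_\gamma)&=\E_0\{(\bm m_\gamma-\bm m_0)^\He\bm\Gamma^{-1}(\bm m_\gamma-\bm m_0)\}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lik}.
\end{proof}

\subsection{A Converse for Two-Timescale Policies}
We bound information by regret and apply the van Trees inequality, as Keskin and Zeevi \cite{kz} do for dynamic pricing. The point specific to fading is that the same matrix $\bK$ describes both the signal and the noise created by a dither.

\begin{theorem}\label{thm:low1}
For every Doppler spectrum, every $S\ge2$, every two-timescale policy and all sufficiently large $T$, some network \eqref{eq:net} has
\[
\mathrm{Reg}_T\ge cS\,\cR(T),
\]
where $c$ depends only on $p$. For every causal policy and $T\ge2$, some such network has $\mathrm{Reg}_T\ge c\ln T$.
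\end{theorem}
\begin{proof}
Draw $\gamma_1,\dots,\gamma_{S'}$ independently from the density $4\cos^2(2\pi\gamma)$ on $[-\frac14,\frac14]$, whose Fisher information is $16\pi^2$. Set $x^*_{2i-1}=\gamma_i$ and $x^*_{2i}=-\gamma_i$, and $x_S^*=0$ if $S$ is odd. Expectations now include this prior. Put
\[
\rho=\sum_{t\le T}\E\|\bm\delta_t\|^2/S^2,\qquad\bar\rho=\max\{\rho,Tv_T\}\in[1,T].
\]
The average regret is at least $cS\rho$.

Fix $t<T$. Let $I_i$ be the Fisher information about $\gamma_i$ in $(y_1,\dots,y_t)$, given $\eta$, the seed and the other $\gamma_l$, averaged over the prior. The van Trees inequality \cite{gill} states that every estimator of $\gamma_i$ from these data has mean square error at least $1/(I_i+16\pi^2)$. Applying it to $x_{t+1,2i-1}$ and summing over $i$ gives
\begin{equation}\label{eq:vt}
\frac{\E\|\bm\delta_{t+1}\|^2}{S^2}\ge\frac{c}{\sum_iI_i+S}.
\end{equation}

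Write $\bm\eta=(\eta_\tau)_{\tau\le t}=\bS_t^{1/2}\bm w$, with $\bm w\sim\mathcal{CN}(\bm0,\bI)$. We have $\partial_{\gamma_i}\bm m=-j\sqrt2\bm B_i\bm\eta$. By Lemma~\ref{lem:lik} and \eqref{eq:K}, $\sum_iI_i\le4\E\,\bm w^\He\bm M\bm w$, where
\[
\bm M=\sum_{i\le S'}\bS_t^{1/2}\bm B_i^\He(\bS_t+\bK)^{-1}\bm B_i\bS_t^{1/2}.
\]
Each summand has norm at most one, so $\|\bm M\|\le S$. For any causal policy, this gives $\sum_iI_i\le4St$. Summing \eqref{eq:vt} over $t$ then proves the bound $c\ln T$.

For the main claim, note that $\tr\bm M=\tr(\bK(\bS_t+\bK)^{-1})=t-\tr(\bS_t(\bS_t+\bK)^{-1})$ is increasing in $\bK$. Therefore
\begin{align*}
\tr\bm M&\le\tr\big((\bK+u\bI)(\bS_t+\bK+u\bI)^{-1}\big)\\
&\le\tr\big((\bK+u\bI)(\bS_t+u\bI)^{-1}\big).
\end{align*}
Take $u=\bar\rho/t$. Lemma~\ref{lem:toep}(i) and \eqref{eq:trK} give $\E\tr\bm M\le(1+p)t\varphi(\bar\rho/t)$.

A deterministic matrix $\bm0\preceq\bm M\preceq S\bI$ satisfies
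\[
\E\, e^{\bm w^\He\bm M\bm w/(2S)}=\det(\bI-\bm M/(2S))^{-1}\le e^{\tr\bm M/S}.
\]
Given the seed and $\bm x^*$, our random $\bm M$ lies in a fixed list of at most $e^{b_t}$ matrices. Summing over the list shows that $\E\exp\{(\bm w^\He\bm M\bm w-2\tr\bm M)/(2S)\}\le e^{b_t}$. By Jensen's inequality,
\[
\sum_iI_i\le8(1+p)t\varphi(\bar\rho/t)+8Sb_t .
\]
Since $\bar\rho\ge Tv_T\ge tv_t$, \eqref{eq:vT} gives $t\varphi(\bar\rho/t)\ge1/v_t\ge\sqrt{t/2}$. This exceeds $S(b_t+1)$ for $t\ge t_0$, where $t_0\ge2$ does not depend on $T$. As $t\varphi(\bar\rho/t)$ is nondecreasing in $t$, \eqref{eq:vt} yields
\begin{equation}\label{eq:rho}
\rho\ge c\sum_{t=t_0}^{T-1}\frac1{t\varphi(\bar\rho/t)}\ge c\int_{\bar\rho/T}^{\bar\rho/t_0}\frac{du}{u\varphi(u)} .
\end{equation}
If $\bar\rho=Tv_T$, every summand is at least $v_T$. Hence $\bar\rho\le C\rho$ in all cases, once $T\ge2t_0$. The integral in \eqref{eq:rho} is at least $\Phi(\bar\rho/T)-\Phi(1/t_0)$. We conclude that
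\[
\cR(T)\le\bar\rho+\Phi(\bar\rho/T)\le C\rho+\Phi(1/t_0).
\]
Since $\cR(T)\to\infty$, the claim follows.
\end{proof}

\subsection{A Converse for All Causal Policies}
A surface with a fast control link could predict $\eta_t$ and align its dither with it. To defeat this, we carry the information on a sequence that has spectrum $s$ and is correlated with $\eta_t$, yet is independent of the past of $\eta$. Define
\[
\chi(u)\triangleq\int\ln\Big(1+\frac u{s(\lambda)}\Big)d\lambda=\int_0^u\frac{\varphi(v)}v\,dv .
\]

\begin{theorem}\label{thm:low2}
Suppose $\chi(u)\le C_s\varphi(u)$ for $0<u\le1$ and some finite $C_s$. There is $c>0$, depending on $s$ and $S$, such that for all sufficiently large $T$ and every causal policy, some network of the form \eqref{eq:net} has
\[
\mathrm{Reg}_T\ge c\,\cR(T).
\]
The network satisfies Assumptions~\ref{as:1} and~\ref{as:2} for $L\ge L_0(p)$.
\end{theorem}
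\begin{proof}
In this proof, constants may depend on $s$ and $S$.

\emph{Step 1: Two networks.} Since $\chi(1)<\infty$, $\ln s$ is integrable. By Szeg\H{o}'s factorization theorem \cite{gs}, $s(\lambda)=|\sum_{l\ge0}q_le^{-2\pi j\lambda l}|^2$ with $\sum_l|q_l|^2=1$ and $q_0>0$. Let $(w_t)_{t\in\mathbb Z}$ be i.i.d.\ $\mathcal{CN}(0,1)$, and let $\xi'$ be a further independent copy of $\xi$. Set
\[
\eta_t=\frac1{\sqrt2}\Big(\xi_t'+\sum_{l\ge0}q_lw_{t-l}\Big),\qquad
\eta_t'=\sum_{l\ge0}\bar q_lw_{t+l}.
\]
Both have spectral density $s$, and $\E\eta_t'\bar\eta_t=c_0\triangleq q_0^2/\sqrt2$. In \eqref{eq:net}, take
\[
c_1=\eta-j\gamma\eta',\quad c_2=\eta+j\gamma\eta',\quad c_i=\eta\ \ (i>2).
\]
At $\gamma=0$ this is the earlier network with $\bm x^*=\bm0$. The covariance of $(\eta,\eta')$ over any set of slots is at most $2p\bI$. In a single slot it is at least $(1-2^{-1/2})\bI$. After whitening each slot, \textbf{(A2)} therefore holds with constant $7p$.

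Put $m(\bm x)=1+S^{-1}\sum_ie^{jx_i}$ and $d(\bm x)=-j(e^{jx_1}-e^{jx_2})/S$. The channel variance is
\[
J_\gamma=J_0+2\gamma c_0\Re(\bar m\,d)+\gamma^2|d|^2 .
\]
For small $\gamma$, this is a small $C^2$ perturbation of $J_0$. Both assumptions thus persist, with $L_0(p)$ enlarged by an absolute factor, and there is an interior maximizer $\bm x^\gamma$. Since $\partial_{x_1}J_\gamma(\bm0)=4\gamma c_0/S$ and $\nabla J_\gamma$ is Lipschitz, $\|\bm x^\gamma\|\ge c|\gamma|$.

\emph{Step 2: Relative entropy.} Let $\bS=\bS_T$, and let $\bm B_1$ be as above with $\bm x^*=\bm0$. Put $\bK_1=\bm B_1\bS\bm B_1^\He\preceq\bK$ and $\bm Z=\bm B_1\bm\eta'$. Apply Lemma~\ref{lem:lik} with $\mathcal G=(\text{seed},w,\xi')$. Together with \eqref{eq:K}, it gives
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_\gamma)\le2\gamma^2\,\E_0\{\bm Z^\He(\bS+\bK_1)^{-1}\bm Z\}.
\]
Let $\mathcal F_\tau$ be generated by the seed, $\xi,\xi',\zeta$ and $(w_l)_{l\le\tau}$. Under $\mathbb P_0$ the observations do not involve $\eta'$, so $\bm x_t$ is $\mathcal F_{t-1}$-measurable. Consequently
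\[
\bm Z=\sum_{\tau\ge1}\bm v_\tau w_\tau,\qquad
\bm v_\tau=\big([\bm B_1]_{tt}\,\bar q_{\tau-t}\,1_{t\le\tau}\big)_{t\le T},
\]
where $\bm v_\tau$ is $\mathcal F_{\tau-1}$-measurable and $\sum_\tau\bm v_\tau\bm v_\tau^\He=\bK_1$. Thus the relative entropy is bounded by a self-normalized martingale, and we can use the method of mixtures \cite{dlp,aps}.

For each $\bm a\in\mathbb C^T$, the variable $\exp(2\Re\,\bm a^\He\bm Z-\bm a^\He\bK_1\bm a)$ is the almost sure limit of a nonnegative martingale of mean one. Its mean is thus at most one. Integrating over $\bm a\sim\mathcal{CN}(\bm0,\bS^{-1})$ gives
\[
\E_0\Big\{\frac{\det\bS}{\det(\bS+\bK_1)}\,e^{\bm Z^\He(\bS+\bK_1)^{-1}\bm Z}\Big\}\le1 .
\]
For $v=v_T$, monotonicity and concavity of $\ln\det$ give
\[
\ln\frac{\det(\bS+\bK_1)}{\det\bS}\le\int_0^v\tr(\bS+u\bI)^{-1}du+\tr\big(\bK_1(\bS+v\bI)^{-1}\big).
\]
The integral is at most $T\chi(v)$ by Lemma~\ref{lem:toep}(i). Jensen's inequality, \eqref{eq:trK} and $T\varphi(v)=1/v$ now yield
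\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_0\|\mathbb P_\gamma)\le\frac{2\gamma^2}v\Big(C_s+\frac p{Tv}\,\E_0\sum_{t\le T}\|\bm x_t\|^2\Big).
\end{equation}

\emph{Step 3: Testing.} Choose $\gamma^2=v/(16(C_s+p))$, which tends to zero as $T\to\infty$. Then $\|\bm x^\gamma\|^2\ge c_*v$ for a constant $c_*\in(0,1]$. If $\E_0\sum_t\|\bm x_t\|^2>c_*Tv/16$, the regret at $\gamma=0$ is at least $cTv$.

Otherwise \eqref{eq:KL} is at most $1/8$, and Markov's inequality shows that
\[
\mathcal E=\Big\{\sum_t\|\bm x_t\|^2\le T\|\bm x^\gamma\|^2/4\Big\}
\]
has $\mathbb P_0(\mathcal E)\ge3/4$. By Pinsker's inequality, $\mathbb P_\gamma(\mathcal E)\ge1/2$. On $\mathcal E$, the triangle inequality gives $\sum_t\|\bm x_t-\bm x^\gamma\|^2\ge T\|\bm x^\gamma\|^2/4$. So the regret at $\gamma$ is at least $cTv$.

Finally, $1/(u\varphi)=\chi'/\varphi^2\le C_s^2\chi'/\chi^2$ and $\chi\ge\varphi$. Hence $\Phi(v)\le C_s^2/\varphi(v)=C_s^2Tv$, and $\cR(T)\le(1+C_s^2)Tv$.
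\end{proof}

\section{Regret under Common Fading Models}\label{sec:ex}
Fix $V$, $\Theta$ and $\mu_0$ as in Section~\ref{sec:case}-A, and let $L\ge L_0(p)$. Let $\mathrm{Reg}_T^*$ be the infimum, over all causal policies, of the worst regret under Assumptions~\ref{as:1} and~\ref{as:2}.

\begin{corollary}
With constants depending on $s,S,L$:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item If $\int1/s<\infty$, then $\mathrm{Reg}^*_T\asymp\sqrt T$. Otherwise $\mathrm{Reg}^*_T=o(\sqrt T)$.
\item If $s(\lambda)\asymp|\lambda-\lambda_0|^\beta$, then
\[
\mathrm{Reg}^*_T\asymp\begin{cases}\sqrt T,&0<\beta<1,\\ \sqrt{T/\log T},&\beta=1,\\ T^{1/(1+\beta)},&\beta>1.\end{cases}
\]
\item If $\Pi>0$, then $\mathrm{Reg}^*_T\asymp\log T$.
\end{enumerate}
Among two-timescale policies, the optimal regret as $T\to\infty$ is $S\sqrt{\kappa T}$ if $\kappa>0$, and $S(\ln T)/\Pi$ if $\Pi>0$, up to factors depending only on $L,p$.
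\end{corollary}
\begin{proof}
Since $u/\varphi(u)\to\kappa$, we have $\Phi(v)=(\kappa+o(1))/v$ and $\cR(T)=(2\sqrt\kappa+o(1))\sqrt T$. This includes the case $\kappa=0$. If $\kappa>0$, then $\varphi(u)\asymp u$. In (b), $\varphi(u)$ has order $u$, $u\ln(e/u)$ and $u^{1/\beta}$, respectively, and \eqref{eq:R} gives the stated rates. For each of these orders $\chi\asymp\varphi$, so Theorems~\ref{thm:upper} and~\ref{thm:low2} prove (a) and (b). If $\Pi>0$, then $\cR(T)\sim(\ln T)/\Pi$. Theorems~\ref{thm:upper} and~\ref{thm:low1} give the remaining claims.
\end{proof}

Coherence time does not determine the order of the regret. Gauss--Markov fading with correlation $a\in(0,1)$ has $\kappa=(1-a^2)/(1+a^2)$, so its regret has order $\sqrt T$ however slowly it varies. The moving average $(w_t+w_{t-1})/\sqrt2$ decorrelates in two slots, but has $\beta=2$ and regret of order $T^{1/3}$. Part (b) also shows the limit of lock-in detection. A spectral zero of order below one gives no improvement in order, even to a surface that reacts in every slot.

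\begin{remark}
Observing the channel is essential. Take $V(h)=\Re h$ and $H=f(\bt)+\xi_t$, with $s$ flat on $[0,\frac12]$. Then $\Re\xi_t$ is white. A learner who sees only the utility faces independent Gaussian noise, for which regret of order $\sqrt T$ is unavoidable \cite{shamir}. InSGA has regret $\mathcal O(\log T)$.
\end{remark}

\begin{remark}
A small noise floor degrades the bound gradually. If $s\le s_0$ on a set of measure $\Pi_0$, then $\varphi(u)\ge\Pi_0u/(u+s_0)$. This gives $\cR(T)\le1+(\ln T)/\Pi_0+2\sqrt{s_0T/\Pi_0}$.
\end{remark}

\section{Conclusions}
With one channel estimate per slot, the cost of learning a passive surface is set by how well the fading can be interpolated. Band-limited fading makes the extra probes of ZoSGA unnecessary, at a price given by the inverse of the noncoherent pre-log. Fading with positive interpolation error forces regret of order $\sqrt T$ on every causal policy.

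Our analysis assumes exact channel estimates, an exact second-stage oracle and a known bounded spectral envelope. The last condition excludes the edge singularities of Clarke's two-dimensional spectrum. The lower bounds concern regret, and we do not claim that Theorem~\ref{thm:stat} is optimal. For unrestricted causal policies, we have not determined the sharp dependence on $S$ and $\Pi$, or the order in $T$ when $\Pi=0$ and the condition of Theorem~\ref{thm:low2} fails.

\appendices
\section{Finite-Window Interpolation}\label{app:toep}
We prove Lemma~\ref{lem:toep}. Let $\bm G=\bS_n+u\bI$. For $\bm a\in\mathbb C^n$, write $\hat a(\lambda)=\sum_ta_te^{-2\pi j\lambda t}$, so that $\bm a^\He\bm G\bm a=\int|\hat a|^2(s+u)$.

(i) By the Cauchy--Schwarz inequality,
\[
|a_t|^2\le\Big(\int|\hat a|\Big)^2\le\bm a^\He\bm G\bm a\cdot\frac{\varphi(u)}u .
\]
The claim follows from $[\bm G^{-1}]_{tt}=\max_{\bm a\ne\bm0}|a_t|^2/\bm a^\He\bm G\bm a$.

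(ii) Let $k_t=\sqrt{2/(n+1)}\sin(\pi t/(n+1))$ for $1\le t\le n$, and $k_t=0$ otherwise. Then $\sum_tk_t^2=1$, $k_t^2\le2/n$, and
\[
16\int_{-1/2}^{1/2}\lambda^2|\hat k|^2\le\int4\sin^2(\pi\lambda)|\hat k|^2=\sum_t(k_{t+1}-k_t)^2\le\frac{\pi^2}{n^2}.
\]
So $|\hat k|^2$ is an even probability density with first absolute moment at most $1/n$. As $s$ has variation at most $p$, the convolution $s_n=s*|\hat k|^2$ satisfies $\int|s_n-s|\le p/n$.

The unit vectors $\bm e_\lambda=(k_te^{2\pi j\lambda t})_t$ satisfy $\bm e_\lambda^\He\bm G\bm e_\lambda=s_n(\lambda)+u$ and $\int\bm e_\lambda\bm e_\lambda^\He d\lambda=\mathrm{diag}(k_t^2)$. Therefore
\[
\frac{2u}n\tr\bm G^{-1}\ge u\int\bm e_\lambda^\He\bm G^{-1}\bm e_\lambda\ge\int\frac u{s_n+u}\ge\varphi(u)-\frac p{nu}.
\]
By the Sherman--Morrison formula, $\tr\bm G^{-1}-\tr\bQ\le\|\bm G^{-1}\|\le1/u$. Since $u\le1\le p$ and $nu\varphi(u)\ge6p$,
\[
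u\tr\bQ\ge\frac{n\varphi(u)}2-\frac{3p}{2u}\ge\frac{n\varphi(u)}4\ge\frac1u .
\]
Finally, $Q_{tt}\le[\bm G^{-1}]_{tt}\le\varphi(u)/u$, so $Q_{tt}/\tr\bQ\le4/n$. \qed

\section{Gaussian Likelihoods under Adaptive Designs}\label{app:lik}
We prove Lemma~\ref{lem:lik}. Condition on $\mathcal G$. Each $y_\tau$ is an affine function of the Gaussian vector $(\xi,\zeta)$, with coefficients determined by $y_1,\dots,y_{\tau-1}$. By induction on $\tau$, the conditional law of $(\xi,\zeta)$ given the observations is the usual Gaussian conditional law, computed with the design frozen at its realized value.

Let $\bm\Gamma=\bm R\bm R^\He$ be the lower triangular Cholesky factorization. Row $\tau$ of $\bm R^{-1}$ depends only on $\bm x_1,\dots,\bm x_\tau$. It follows that $\bm y$ has density
\[
\pi^{-t}(\det\bm\Gamma)^{-1}\exp(-\|\bm R^{-1}(\bm y-\bm m_\gamma)\|^2).
\]
Under $\mathbb P_\gamma$, each entry of $\bm n=\bm R^{-1}(\bm y-\bm m_\gamma)$ is $\mathcal{CN}(0,1)$ given the earlier observations.

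The score is $2\Re\{(\bm R^{-1}\partial_\gamma\bm m_\gamma)^\He\bm n\}$. The entries of $\bm R^{-1}\partial_\gamma\bm m_\gamma$ are predictable, so the score is a sum of martingale differences, and its second moment is $2\E_\gamma\|\bm R^{-1}\partial_\gamma\bm m_\gamma\|^2$. Likewise, $\bm d=\bm R^{-1}(\bm m_\gamma-\bm m_0)$ is predictable, and
\[
\ln\frac{d\mathbb P_0}{d\mathbb P_\gamma}=\|\bm d\|^2-2\Re\{\bm d^\He\bm R^{-1}(\bm y-\bm m_0)\}.
\]
The last term has mean zero under $\mathbb P_0$, which gives the formula for the relative entropy. \qed

\end{document}
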